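# Fair Classification, Social Welfare, and the Cost of Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Chen showed that tightening the fairness constraint of a support vector machine can lower the welfare of both protected groups. We determine which hypothesis classes allow parity-constrained error minimization to behave this way, and what it costs to prevent it. We assume only that the class is nontrivial, contains the constant classifiers and treats the two labels symmetrically. An optimal learner respects the Pareto Principle on all data if and only if it is *decoupled*, meaning that it fits a separate model to each group. For any other class or complexity penalty, a parity constraint can take both groups from almost universal acceptance to almost universal rejection, even when the protected attribute is an input. We then allow arbitrary learning algorithms. The least worst-case excess error at which the Pareto Principle can be guaranteed lies between $\Omega(\kappa/\log(2/\kappa))$ and $3\kappa$, where $\kappa$ is the cost of coupling of Dwork et al., a quantity defined by accuracy alone. Both bounds are attained up to constants, so the logarithm is necessary. As a consequence, a sufficiently cheap guarantee for each of $m$ protected attributes requires VC dimension $\Omega(2^m)$.

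## 1 Introduction

Derek Parfit's 1991 Lindley Lecture pressed a simple objection against valuing equality for its own sake: a gap can be closed by levelling down, in a way that benefits no one [2]. Hu and Chen [1] showed that fair machine learning faces this objection. They followed a fairness-constrained SVM as its tolerance for disparity shrank, and found that a fairer classifier can be worse for both groups and for the learner. Is this an accident of the SVM? Would a richer model, an exact constraint, or access to the protected attribute remove it? If not, how much accuracy must a learner give up to rule it out?

Existing answers concern learners who may use any decision rule whatsoever. If such a learner sees the protected attribute, parity never lowers the acceptance rate of the disadvantaged group [4, 5]. If she does not, it can [5]. This suggests that access to the attribute is what matters. Actual learners, however, choose from a restricted class whose parameters serve both groups. We show that for them the deciding property is whether the groups share a model.

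In Section 3, we prove an exact dichotomy. Optimal fair classifiers respect the Pareto Principle on every dataset precisely when the class and its complexity penalty split into one part per group. In every other case, tightening the constraint can remove nearly all of both groups' welfare.

That failure might be fragile, since a learner could perhaps avoid it by accepting slightly more error. We therefore define the *price of the Pareto Principle*, $\Pi(\mathcal H)$, as the least excess error with which any procedure using the class $\mathcal H$ can always avoid levelling down. Section 4 bounds this price from above. Section 5 contains the lower bound and our main result:

$$c\,\frac{\kappa(\mathcal H)}{\log(2/\kappa(\mathcal H))}\;\le\;\Pi(\mathcal H)\;\le\;3\,\kappa(\mathcal H).$$

Here $c>0$ is an absolute constant, and the *cost of coupling* $\kappa(\mathcal H)$ is the most accuracy that can be gained by fitting the groups separately [3]. Neither bound depends on the dimension or on the size of the class, and neither can be improved beyond its constant.

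### 1.1 Related Work

Kaplow and Shavell [6] showed that non-welfarist methods of assessing policy conflict with the Pareto Principle. Hu and Chen [1] exhibited such a conflict for linear SVMs with a covariance constraint. We adopt their measure of welfare and their method of varying the tolerance, and apply them to their general fairness-constrained program with the $0$–$1$ loss. Levelling down has since been documented empirically [7, 8], and Mittelstadt et al. [7] propose minimum-rate constraints as a remedy. Other known sources of harm include delayed effects [9] and the use of proxies for group membership [10].

The closest theorems are those of Ben-Porat, Sandomirskiy and Tennenholtz [4, Lemma 5] and of Yang, Chang and Chen [5]. Both prove that parity weakly helps the disadvantaged group when all attribute-aware rules are available. The second also describes when levelling down occurs when all attribute-blind rules are available. These are two particular hypothesis classes. The positive half of our Theorem 1 adapts the convexity argument of [4]. To our knowledge, its converse and the quantitative results are new.

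Decoupling and its cost are due to Dwork, Immorlica, Kalai and Leiserson [3], who used them to study accuracy. Ustun, Liu and Parkes [11] use decoupling to give groups preference guarantees. We also borrow three standard tools: randomizing over a class and treating a fairness multiplier as a change in costs [12], cross-differences from the theory of supermodular functions [13], and revealed-preference comparisons.

## 2 Problem Formalization

Let $\mathcal X=\mathcal X_0\sqcup\mathcal X_1$ be a finite set of types, each recording an individual's features and her group $z\in\{0,1\}$. A classifier is a vector $h=(h_0,h_1)\in\{0,1\}^{\mathcal X}$, where $h_z$ is its restriction to group $z$. We write $\mathbf 0$ and $\mathbf 1$ for constant vectors. For a class $\mathcal H$, let $\mathcal H_z=\{h_z:h\in\mathcal H\}$. The class may use or ignore the protected attribute.

**Definition 1.** A class $\mathcal H$ is *admissible* if it contains $\mathbf 0$, is closed under $h\mapsto \mathbf 1-h$, and has a member that is nonconstant on some group. It has *group intercepts* if replacing either part of a member by $\mathbf 0$ or $\mathbf 1$ gives a member.

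Linear separators, decision trees of bounded size and neural networks with an output bias are admissible, outside of trivial cases.

The learner may randomize, so her acceptance probabilities range over $K=\operatorname{conv}\mathcal H$. A dataset $D$ is a probability distribution on $\mathcal X\times\{0,1\}$ that gives both groups positive mass. The loss, the group welfares and the disparity of $f\in[0,1]^{\mathcal X}$ are the affine functions

$$L(f)=\mathbb E\,|f(x)-y|,\qquad W_z(f)=\mathbb E[f(x)\mid x\in\mathcal X_z],\qquad G=W_1-W_0 .$$

We call $f$ *$\epsilon$-fair* if $|G(f)|\le\epsilon$, and put

$$p(\epsilon)=\min\{L(f):f\in K,\ |G(f)|\le\epsilon\}.$$

At $\epsilon=1$ the constraint is vacuous. A *path* assigns an $\epsilon$-fair $f^\epsilon\in K$ to each $\epsilon\in[0,1]$. Its *regret* is $\sup_\epsilon\,(L(f^\epsilon)-p(\epsilon))$.

**Definition 2 (Pareto Principle).** A path *levels down* if, for some $\epsilon<\epsilon'$, both groups have $W_z(f^\epsilon)<W_z(f^{\epsilon'})$. The *price of the Pareto Principle* is

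$$\Pi(\mathcal H)=\sup_D\ \inf\{\text{regret of a path that does not level down}\}.$$

When an optimal path levels down, the learner also weakly prefers the less fair classifier. The infimum above ranges over all paths, so a lower bound on $\Pi$ applies to every algorithm with outputs in $K$, whatever objective it optimizes.

**Definition 3 (Dwork et al. [3]).** The *cost of coupling* is

$$\kappa(\mathcal H)=\sup_D\Big(\min_{\mathcal H}L-\min_{\mathcal H_0\times\mathcal H_1}L\Big).$$

For a deterministic classifier $t$, let $d(t)=\min_{f\in K}\|f-t\|_\infty$. Each $|f(x)-t(x)|$ is affine in $f$, so the minimax theorem gives the first of the identities

$$d(t)=\max_\mu\min_{h\in\mathcal H}\mu(h\ne t),\qquad \kappa=\max_{t\in\mathcal H_0\times\mathcal H_1}d(t).\tag{1}$$

Here $\mu$ ranges over distributions on $\mathcal X$. In the second identity, "$\ge$" follows by labelling the data with $t$, and "$\le$" holds because $L$ is $1$-Lipschitz for $\|\cdot\|_\infty$. By convexity, every point of $\operatorname{conv}(\mathcal H_0\times\mathcal H_1)$ is within $\kappa$ of $K$. Also $\kappa\le 1/2$, since $(h_0,g_1)$ is within $1/2$ of $(h+g)/2$.

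## 3 Correspondence between Decoupling and the Pareto Principle

A small example shows the mechanism. Take two equally large groups, one binary feature $x$, and the classifiers $\mathbb 1[\theta x+b_z>0]$, which share a slope but have separate intercepts.

| Group | $x$ | Share of group | $\Pr(y=1)$ |
|---|---|---|---|
| 0 | 0 | 0.8 | 0 |
| 0 | 1 | 0.2 | 0.55 |
| 1 | 0 | 0.3 | 1 |
| 1 | 1 | 0.7 | 0.55 |

The unconstrained optimum accepts the last three types and gives $(W_0,W_1)=(0.2,\,1)$. In the Lagrangian $2L+G/4$, the four types have coefficients $0.6$, $-0.07$, $-0.225$ and $0.105$. Accepting just the middle two types would require slopes of opposite signs. The best available choice accepts only the third type, and it is therefore the unique optimum at $\epsilon=0.3$. Welfare falls to $(0,\,0.3)$, although the learner sees the protected attribute.

To show that every shared model can behave this way, we also allow sharing through regularization. A *penalty* is a function $R:\{0,1\}^{\mathcal X}\to[0,\infty]$ with $R(\mathbf 0)=0$ and $R(\mathbf 1-h)=R(h)$, such that $\mathcal H=\{R<\infty\}$ is admissible. Given $C>0$, the learner chooses a distribution $Q$ on $\mathcal H$ to solve

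$$\min_Q\ \mathbb E_{h\sim Q}[R(h)+C\,L(h)]\quad\text{subject to}\quad|\mathbb E_{h\sim Q}\,G(h)|\le\epsilon.\tag{2}$$

Taking $R=0$ on $\mathcal H$ recovers the program of Section 2. We call $R$ *decoupled* if $R(h)=R_0(h_0)+R_1(h_1)$ for all $h$, for some $R_0,R_1$ with values in $[0,\infty]$.

**Theorem 1.** *Let $R$ be a penalty.*

*(a) If $R$ is decoupled, then for all $D$ and $C$, program (2) has an optimal path with the following property. As $\epsilon$ decreases, the initially worse-off group never loses and the other group never gains.*

*(b) If $R$ is not decoupled, then for every $\delta>0$ there are $D$, $C$ and $\epsilon_0>0$ with the following property. The unique unconstrained optimum gives both groups welfare at least $1-\delta$, and every optimum with $\epsilon\le\epsilon_0$ gives both groups welfare at most $\delta$. At $\epsilon=\epsilon_0$, this also holds for a learner who cannot randomize.*

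A decoupled penalty satisfies $R(\mathbf 1,\mathbf 0)+R(\mathbf 0,\mathbf 1)=R(\mathbf 0)+R(\mathbf 1)=0$. Part (b) therefore covers any penalty that charges for accepting exactly one group, even if $\mathcal H$ contains every labelling.

The proof rests on a configuration found in every coupled model. The *crossovers* of $g$ and $h$ are $(h_0,g_1)$ and $(g_0,h_1)$.

**Lemma 1.** *If $R$ is not decoupled, there are $g\le h$ in $\mathcal H$ such that:*

1. *$g$ and $h$ differ on both groups, and $h\neq\mathbf 1$;*
2. *every $k\in\mathcal H$ with $g\le k\le h$ is $g$, $h$ or one of their crossovers;*
3. *$R(h_0,g_1)+R(g_0,h_1)>R(g)+R(h)$.*

The full proofs of the Lemma and the Theorem are in the Appendix. The idea is to choose labels for which $h$ is the best classifier, $g$ is a close second, and all others are far behind. We place most of the population where $h$ accepts and $g$ rejects, and give $h$ a small disparity. The constraint then moves the learner from $h$ to $g$.

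## 4 A Path that Never Levels Down

A nearly decoupled class can imitate the path of its decoupled counterpart. The imitation must be corrected so that approximation errors cause no reversals in welfare.

**Proposition 1.** *For every admissible $\mathcal H$ and every dataset, some path of regret at most $3\kappa$ has the property in Theorem 1(a). Hence $\Pi(\mathcal H)\le3\kappa(\mathcal H)$.*

*Proof.* Let $(t^\epsilon)$ be the optimal path for $\mathcal H_0\times\mathcal H_1$ given by Theorem 1(a). Then $L(t^\epsilon)\le p(\epsilon)$. If $\kappa=0$, this path lies in $K$, so assume $\kappa>0$.

The convex set $\{(W_0(f),W_1(f)):f\in K\}$ has a point within $\kappa$ of each corner of the unit square, by (1). Comparing support functions shows that it contains $[\kappa,1-\kappa]^2$. For each $\epsilon$, pick $k\in K$ within $\kappa$ of $t^\epsilon$. We can then pick $k'\in K$ with

$$W_z(k')=\frac12+\frac{1-2\kappa}{2\kappa}\big(W_z(t^\epsilon)-W_z(k)\big),\qquad z=0,1.$$

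The mixture $f^\epsilon=(1-2\kappa)k+2\kappa k'$ has $W_z(f^\epsilon)=(1-2\kappa)W_z(t^\epsilon)+\kappa$. It is therefore $\epsilon$-fair and inherits the monotonicity of $(t^\epsilon)$. Finally, $\|f^\epsilon-t^\epsilon\|_\infty\le3\kappa$. ∎

## 5 Sensitivity Analysis of Approximately Optimal Learners

The datasets behind Theorem 1(b) have labels close to coin flips, and their differences in loss can shrink as $\mathcal X$ grows. Our main result shows that levelling down persists at a scale that depends only on $\kappa$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $\mathcal H$ be admissible with $\kappa>0$. Put $\gamma=c\kappa/\log(2/\kappa)$, or $\gamma=c\kappa$ if $\mathcal H$ has group intercepts. Then*

$$\gamma\le\Pi(\mathcal H)\le3\kappa .$$

*Moreover, there is a dataset on which, for every $h\in K$ with $L(h)\le p(1)+\gamma$, some tolerance $\epsilon$ forces both groups to lose: every $\epsilon$-fair $f\in K$ with $L(f)\le p(\epsilon)+\gamma$ satisfies*

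$$W_0(f)<W_0(h)-\gamma\quad\text{and}\quad W_1(f)<W_1(h)-\gamma .$$

We prove the contrapositive. First we turn a guarantee against levelling down into a statement about subsidies and taxes. We then use that statement to approximate every member of $\mathcal H_0\times\mathcal H_1$ inside $K$.

### 5.1 Setting up the perturbed programs

Call $\mathcal H$ *$\gamma$-safe* if every dataset has a path of regret at most $\gamma$ such that, for each $\epsilon$, some group has $W_z(f^\epsilon)\ge W_z(f^1)-\gamma$. This is the negation of the last assertion of Theorem 2. Every class with $\Pi<\gamma$ is $\gamma$-safe. **Throughout Sections 5.1–5.3, $\mathcal H$ is admissible and $\gamma$-safe, with $0<\gamma\le1$.**

Fix probability vectors $\mu_z$ on $\mathcal X_z$, and put $W_z(f)=\langle\mu_z,f\rangle$ and $\mu=\mu_0+\mu_1$. An affine function $J(f)=\text{const}+\sum_xj(x)f(x)$ is *$M$-bounded* if $|j(x)|\le M\mu(x)$ for all $x$. The dataset with marginal $\mu/2$ and

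$$\Pr(y=1\mid x)=\frac12\Big(1-\frac{j(x)}{M\mu(x)}\Big)$$

has welfares $W_z$ and satisfies $J=2ML+\text{const}$. Safety thus supplies two paths whose regret, measured in $J$, is at most $2M\gamma$:

- a *lower path*, on which for each $\epsilon$ some group has $W_z(f^\epsilon)\ge W_z(f^1)-\gamma$;
- an *upper path*, on which for each $\epsilon$ some group has $W_z(f^\epsilon)\le W_z(f^1)+\gamma$.

The upper path is the complement of a lower path for $f\mapsto J(\mathbf 1-f)$.

### 5.2 Sensitivity on a subsidized group

A fairness multiplier subsidizes one group and taxes the other at the same rate, and it stops growing once parity is reached. The next Lemma controls a larger subsidy, including one that pushes the classifier past parity.

**Lemma 2.** *Let $J'=J-sW_0+\lambda W_1$, where $0<s\le M$ and $0\le\lambda\le s/2$. Suppose that $J$ or $J'$ is $M$-bounded. For any minimizers $g$ of $J$ and $g'$ of $J'$ over $K$,*

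$$s\,\big(W_0(g)-W_0(g')\big)\le100M\gamma .$$

*The same holds with the groups exchanged.*

*Proof.* Put $\sigma=(s-\lambda)/3\in[s/6,s/3]$, and define $J_1=J-\sigma W_0$ and $J_2=J'+\sigma W_0$. Both are $2M$-bounded, and

$$J_2-J_1=-\sigma W_0+\lambda G.\tag{3}$$

Take a lower path for $J_1$ and an upper path for $J_2$. Each has regret at most $\eta=4M\gamma$. Let $h$ and $h'$ be their respective values at $\epsilon=1$.

From $J(g)\le J(h)$ and $J_1(h)\le J_1(g)+\eta$ we obtain the first inequality below. The second follows in the same way from $J'$ and $J_2$:

$$\sigma(W_0(g)-W_0(h))\le\eta,\qquad\sigma(W_0(h')-W_0(g'))\le\eta.\tag{4}$$

We claim that there are $f,f'\in K$ with

$$G(f)\le G(f'),\qquad W_0(f)\ge W_0(h)-\gamma,\qquad W_0(f')\le W_0(h')+\gamma,\tag{5}$$

$$J_1(f)\le J_1(f')+\eta,\qquad J_2(f')\le J_2(f)+\eta.\tag{6}$$

If $G(h)\le G(h')$, take $f=h$ and $f'=h'$. Otherwise let $q$ be the point of $[G(h'),G(h)]$ nearest to zero.

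- If $q=G(h)$, take $f=h$. If $q<G(h)$, then $q\ge0$, and we take $f$ on the lower path at $\epsilon=q$. In that case $G(f)\le q<G(h)$, so $W_0(f)-W_0(h)>W_1(f)-W_1(h)$. The larger of these two changes is at least $-\gamma$.
- If $q=G(h')$, take $f'=h'$. If $q>G(h')$, then $q\le0$, and we take $f'$ on the upper path at $\epsilon=-q$. In that case $G(f')\ge q>G(h')$, so $W_0(f')-W_0(h')<W_1(f')-W_1(h')$. The smaller of these two changes is at most $\gamma$.

This proves (5). Both $f$ and $f'$ are $|q|$-fair, and each is within $\eta$ of optimal for its own objective among $|q|$-fair classifiers. This proves (6).

Add the inequalities in (6) and use (3) together with $G(f)\le G(f')$. This gives $\sigma(W_0(f)-W_0(f'))\le2\eta$. Combining it with (4) and (5),

$$\sigma\big(W_0(g)-W_0(g')\big)\le4\eta+2\sigma\gamma\le\tfrac{50}{3}M\gamma .$$

The Lemma follows because $s\le6\sigma$. ∎

### 5.3 From subsidies to decoupling

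Fix a target $t\in\mathcal H_0\times\mathcal H_1$. Group membership and the value of $t$ divide $\mathcal X$ into at most four nonempty blocks. Put an arbitrary probability vector on each block, and name the error rates of $f$ on the blocks as follows.

| | $t=1$ (rate of rejection) | $t=0$ (rate of acceptance) |
|---|---|---|
| Group 0 | $u$ | $u'$ |
| Group 1 | $b'$ | $b$ |

These rates are affine in $f$. By (1), a bound on the minimum of their sum that holds for all choices of probability vectors is a bound on $d(t)$. In each application of Lemma 2, we specify $\mu_0$ and $\mu_1$ by writing $W_0$ and $W_1$ as averages of acceptance rates.

**Lemma 3.** *If $t=(\mathbf 1,\mathbf 0)$, then $d(t)\le1600\gamma$.*

*Proof.* By admissibility, some $k\in\mathcal H$ accepts a point $x_0\in\mathcal X_0$ and rejects a point $x_1\in\mathcal X_1$. Replace the probability vector $\nu_z$ on $\mathcal X_z$ by $\frac14\nu_z+\frac34\delta_{x_z}$. The old error rates are at most four times the new ones.

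Let $g\in\mathcal H$ minimize $u+b$ for the new vectors. Comparison with $k$ gives $u(g)+b(g)\le1/2$. Hence $g$ rejects some $x\in\mathcal X_1$ and accepts some $x'\in\mathcal X_0$. We apply Lemma 2 twice, with $M=s=2$ and $\lambda=1$.

First take $W_0=1-u$ and $W_1=(b+f(x))/2$. Then $g$ minimizes $J=u+b+f(x)$. The function $J-2W_1+W_0$ is constant, so $\mathbf 0$ minimizes it. With the groups exchanged, the Lemma gives $b(g)\le200\gamma$.

Next take $W_0=(1-u+f(x'))/2$ and $W_1=b$. The constant function $J=2$ is minimized by $\mathbf 1$, and $g$ minimizes $J-2W_0+W_1=u+b+1-f(x')$. The Lemma gives $u(g)\le200\gamma$. ∎

**Lemma 4.** *If $t=(t_0,\mathbf 0)$ with $t_0\in\mathcal H_0$ nonconstant, then $d(t)=O(\gamma\log(2/\gamma))$.*

*Proof.* Choose $k\in\mathcal H$ with $k_0=t_0$, and define

$$J_r=ru+4rb+u',\qquad\phi(r)=\min_KJ_r .$$

Then $\phi(r)\le J_r(k)\le4r$. We show that doubling $r$ increases $\phi$ only slightly. Let $0<r\le1/2$, and let $g$ minimize $J_r$. For both choices of welfares below, $J_r$ is $4$-bounded.

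First take $W_0=(1-u+u')/2$ and $W_1=b$. Then

$$J_r-4rW_1+2rW_0=r+(1+r)u',$$

which $\mathbf 0$ minimizes. Lemma 2, with the groups exchanged, gives $4r\,b(g)\le400\gamma$.

Next take $W_0=(1-u+7u')/8$ and $W_1=b$. Then

$$J_r=\big[r+(1+7r)u'\big]-8rW_0+4rW_1 .$$

The bracket is minimized by $k$, and $W_0(k)=1/8$. Lemma 2 gives $r\,u(g)-7r\,u'(g)\le400\gamma$.

Since $u'(g)\le\phi(r)$, the two estimates yield

$$\phi(2r)\le\phi(r)+r\,u(g)+4r\,b(g)\le(1+7r)\,\phi(r)+800\gamma .$$

Iterate from $r=2^{-n}$, where $n=\lceil\log_2(1/\gamma)\rceil$. The factors $1+7r$ have product at most $e^7$, so

$$\min_K\,(u+u'+b)\le\phi(1)\le e^7(4\gamma+800n\gamma).\qquad∎$$

Let $\alpha$ be the maximum of $d(t)$ over targets that are constant on at least one group. Lemmas 3 and 4, together with complementation and exchange of the groups, give

$$\alpha=O(\gamma\log(2/\gamma)).\tag{7}$$

If $\mathcal H$ has group intercepts, then $\alpha=0$.

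**Lemma 5.** *If $t\in\mathcal H_0\times\mathcal H_1$ is nonconstant on both groups, then $d(t)=O(\alpha+\gamma)$.*

*Proof.* We may assume $\alpha<1/3$. Let $g\in\mathcal H$ minimize $J'=u+u'+b+b'$. After exchanging the groups and complementing if necessary, $u(g)$ is the largest of its four error rates.

A point of $K$ within $\alpha$ of $(\mathbf 0,t_1)$ shows that $J'(g)\le1+3\alpha<2$. Hence $u'(g)<1$, and some $x\in\mathcal X_0$ has $t(x)=g(x)=0$. Take

$$W_0=\frac{2(1-u)+u'+13f(x)}{16},\qquad W_1=\frac{1-b'+b}{2}.$$

Then $J'$ is $16$-bounded, and $J'=J-4W_0+2W_1$, where

$$J=-\tfrac12+\tfrac12u+\tfrac54u'+\tfrac{13}4f(x)+2b' .$$

A point of $K$ within $\alpha$ of $(t_0,\mathbf 1)$ has $J\le-\frac12+7\alpha$. A minimizer $k$ of $J$ therefore has $u(k)\le14\alpha$, and so $W_0(k)\ge(2-28\alpha)/16$. On the other hand, $u'(g)\le u(g)$ and $g(x)=0$ give $W_0(g)\le(2-u(g))/16$. By Lemma 2,

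$$\tfrac14\big(u(g)-28\alpha\big)\le4\big(W_0(k)-W_0(g)\big)\le1600\gamma .$$

Thus $J'(g)\le4u(g)=O(\alpha+\gamma)$. ∎

*Proof of Theorem 2.* By (1), (7) and Lemma 5, there is an absolute constant $C_0$ such that every admissible $\gamma$-safe class satisfies

$$\kappa\le C_0\,\gamma\log(2/\gamma),\tag{8}$$

and satisfies $\kappa\le C_0\gamma$ if it has group intercepts. At $\gamma=c\kappa/\log(2/\kappa)$, the right side of (8) is at most $C_0c\,(2+\log(1/c))\,\kappa$. For small $c$ this is less than $\kappa$, and so is $C_0c\kappa$. Thus $\mathcal H$ is not $\gamma$-safe for the stated $\gamma$, which gives both the dataset and $\Pi\ge\gamma$. The upper bound is Proposition 1. ∎

Theorem 2 also holds for equality of opportunity [14], with $W_z$ taken to be the true positive rate of group $z$. Only the dataset in Section 5.1 changes. Give $(x,1)$ and $(x,0)$ masses proportional to $\mu(x)$ and $\mu(x)+j(x)/M$. The normalizing constant is at most $6$, so the regret $2M\gamma$ becomes at most $6M\gamma$.

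### 5.4 Sharpness and the capacity of safe classes

The logarithm enters through the doubling argument of Lemma 4. It cannot be removed.

**Proposition 2.** *There are admissible classes with $0<\kappa\to0$ and $\Pi=\Theta(\kappa)$. There are also admissible classes with $0<\kappa\to0$ and $\Pi=\Theta(\kappa/\log(2/\kappa))$.*

The proof is in the Appendix. In the second family, each halving of the error on two blocks forces $\Theta(\gamma)$ additional error on a third. These costs add up to $\kappa=\Theta(\gamma\log(1/\gamma))$. A learner who anticipates them with a logarithmic barrier avoids levelling down with regret $O(\gamma)$.

Linear separators on $\{0,1\}^d$, with $d\ge2$ and the group as one coordinate, have $\kappa\ge1/4$ [3, Theorem 1]. Their price is therefore at least an absolute constant. When there are many protected attributes, a larger model lowers the price only very slowly.

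**Corollary 1.** *Suppose that types carry $m$ binary attributes and all $2^m$ combinations occur. Let $\mathcal H$ be admissible and $\gamma$-safe for each attribute separately, where $0<\gamma\le1$. For an absolute constant $c'>0$,*

$$\operatorname{VCdim}(\mathcal H)\ge c'\,2^k,\qquad k=\min\Big\{m,\Big\lfloor\frac{1}{4C_0\gamma\log(2/\gamma)}\Big\rfloor\Big\}.$$

*Proof.* By (8), the cost of coupling for each attribute is at most $\delta=C_0\gamma\log(2/\gamma)$. We claim that every Boolean function of the first $i$ attributes is within $i\delta$ of $K$. For $i=0$ these functions are the constants. For larger $i$, approximate the two functions obtained by fixing attribute $i$, and take the crossover of the approximations along that attribute. By (1) and convexity, this crossover is within $\delta$ of $K$, which proves the claim.

Choose $n=2^k$ types, one for each combination of the first $k$ attributes. Since $k\delta\le1/4$, every labelling of them is within Hamming distance $n/4$ of a member of $\mathcal H$. By Hoeffding's inequality, a ball of that radius contains at most an $e^{-n/8}$ fraction of all labellings. So $\mathcal H$ realizes at least $e^{n/8}$ labellings. Sauer's lemma [15] bounds their number by $(en/V)^V$ when the VC dimension $V$ satisfies $1\le V\le n$. This forces $V=\Omega(n)$. ∎

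In particular, a class of VC dimension $V$ with $16\le V<c'2^m$ has price $\Omega(1/(\log V\log\log V))$ for at least one attribute.

## 6 Discussion

A parity constraint can be certified in advance never to level down only when the learner is free to treat the groups as separate prediction problems. Giving a shared model the protected attribute does not suffice, and neither does giving it separate thresholds. Approximate optimization does not avoid the issue, because a class that offers the guarantee cheaply is already nearly decoupled. Where separate models are prohibited or cannot be estimated, the guarantee must be bought with accuracy, or the welfare effects must be checked on the data at hand.

Our results have three limits. They are worst-case over datasets and do not say how often levelling down occurs in practice. They measure optimality by classification error and impose parity on decisions. Theorem 2 therefore reaches convex relaxations, such as the SVM of [1], only through the error and disparity of their outputs. Finally, they identify welfare with acceptance and so omit delayed effects. Within this setting, the price of the Pareto Principle is determined up to a necessary logarithm by the cost of coupling.

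## 7 Appendix

### 7.1 Proof of Lemma 1

Call a pair $g\le h$ in $\mathcal H$ *nested*. We first obtain every property except $h\ne\mathbf 1$.

*Case 1: $\mathcal H\ne\mathcal H_0\times\mathcal H_1$.* Some nested pair has a crossover outside $\mathcal H$. Otherwise, for any $k,k'\in\mathcal H$, the pairs $k\le\mathbf 1$ and $\mathbf 0\le k'$ would put $(k_0,\mathbf 1)$ and $(\mathbf 0,k'_1)$ in $\mathcal H$. These two are nested, so $(k_0,k_1')$ would be in $\mathcal H$ as well.

Choose such a pair $g\le h$ at minimum Hamming distance, and say $(h_0,g_1)\notin\mathcal H$. The pair differs on both groups, and property 3 holds because its left side is infinite.

Suppose that $k$ violates property 2. The pairs $g\le k$ and $k\le h$ are closer, so $(k_0,g_1)$ and $(h_0,k_1)$ belong to $\mathcal H$. These two are nested and have the missing crossover $(h_0,g_1)$. They are strictly closer than $g$ and $h$, because $k\ne(g_0,h_1)$. This contradicts minimality.

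*Case 2: $\mathcal H=\mathcal H_0\times\mathcal H_1$.* For a nested pair, put

$$\Gamma(g,h)=R(h_0,g_1)+R(g_0,h_1)-R(g)-R(h).$$

View $\Gamma$ as a function of the rectangle $[g_0,h_0]\times[g_1,h_1]$. It is additive when a side is cut at an intermediate member of $\mathcal H_z$. Also $\Gamma(\mathbf 0,\mathbf 1)\ge0$, since $R(\mathbf 0)=R(\mathbf 1)=0$.

Each $t\in\mathcal H$ cuts the full rectangle into four. If $\Gamma$ were never positive, all four values would vanish. In particular $\Gamma(\mathbf 0,t)=0$, that is, $R(t)=R(t_0,\mathbf 0)+R(\mathbf 0,t_1)$. For $t\notin\mathcal H$ both sides are infinite, so $R$ would be decoupled.

Hence some nested pair has $\Gamma>0$, and any such pair differs on both groups. Choose one at minimum Hamming distance. A member violating property 2 would cut one side properly, and one of the two smaller rectangles would have $\Gamma>0$. This contradicts minimality.

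*Obtaining $h\ne\mathbf 1$.* The pair is not $(\mathbf 0,\mathbf 1)$, since property 2 would then make every member constant on each group. So if $h=\mathbf 1$, we have $g\ne\mathbf 0$, and we replace the pair by $\mathbf 1-h\le\mathbf 1-g$. ∎

### 7.2 Proof of Theorem 1

**(a)** The objective is a sum of one term per group. Let $F_z(w)$ be the least value of the term for group $z$ when its welfare is $w$. This function is finite, convex and piecewise linear on $[0,1]$. Program (2) minimizes $F_0(w_0)+F_1(w_1)$ subject to $|w_1-w_0|\le\epsilon$.

Start at an unconstrained optimum, say with $w_0\le w_1$, and use it whenever it is feasible. Then close the gap by raising $w_0$ or lowering $w_1$, always along the next linear piece of least marginal cost. These marginal costs are nonnegative and nondecreasing. If $\lambda$ is the one most recently paid, the current $w_0$ minimizes $F_0(w)-\lambda w$, and the current $w_1$ minimizes $F_1(w)+\lambda w$. The current point is therefore optimal for $\epsilon=w_1-w_0$.

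**(b)** We may assume $\delta<1$. Put $\zeta=\delta/3$ and $\epsilon_0=\zeta^2$. Take $g\le h$ from Lemma 1. Choose $x_z\in\mathcal X_z$ with $h(x_z)=1$ and $g(x_z)=0$, and choose $x_*$ with $h(x_*)=g(x_*)=0$. By symmetry, assume $x_*\in\mathcal X_0$.

*The objective.* We construct $v\in\mathbb R^{\mathcal X}$ and set $\Phi(k)=R(k)-\langle v,k\rangle$. By property 3, we can choose

$$v(x_0)<R(h_0,g_1)-R(g),\qquad v(x_1)<R(g_0,h_1)-R(g),$$

with $v(x_0)+v(x_1)=R(h)-R(g)$. Set $v=0$ at the other points where $g$ and $h$ differ. Where they agree, give $v$ a large magnitude and the sign that rewards agreeing with them. By property 2, $g$ and $h$ are then the only minimizers of $\Phi$. All other members of $\mathcal H$ are worse by at least some $\omega>0$.

Now increase $v(x_0)$ by $\theta\in(0,\omega)$, chosen so that $\theta/(\omega-\theta)\le\zeta/2$. After subtracting a constant,

$$\Phi(h)=0,\qquad\Phi(g)=\theta,\qquad\Phi(k)\ge\omega\ \text{ for all other }k\in\mathcal H .$$

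*The data.* Give the groups equal mass. Let their conditional distributions be $(1-\zeta)\delta_{x_0}+\zeta\delta_{x_*}$ and $\delta_{x_1}$, each mixed with the uniform distribution on its group at a small weight $\tau>0$. Write $\pi$ for the resulting marginal. For large $C$, set

$$\Pr(y=1\mid x)=\frac12\Big(1+\frac{v(x)}{C\pi(x)}\Big).$$

Then $R+CL=\Phi+\text{const}$, and $\Phi$ does not depend on $\tau$. Below, $o(1)$ refers to $\tau\to0$ and is uniform in $\epsilon$.

The unique unconstrained optimum is $h$, which gives both groups welfare at least $1-\zeta-o(1)$. Moreover, $G(h)=\zeta+o(1)$, while $W_0(g)$ and $W_1(g)$ are $o(1)$.

*The constrained optimum.* Mixing $g$ with an $o(1)$ weight of $h$ or of $\mathbf 1-h$ achieves exact parity. So for every $\epsilon$, the optimal expected value of $\Phi$ is at most $\theta+o(1)$.

Let $Q$ be optimal for some $\epsilon\le\zeta^2$. Suppose it has weight $a$ on $h$ and weight $r$ outside $\{g,h\}$. Optimality gives $\theta(1-a-r)+\omega r\le\theta+o(1)$, and hence $r\le\zeta a/2+o(1)$. Feasibility gives $\zeta a-r\le\zeta^2+o(1)$. Therefore $a\le2\zeta+o(1)$ and $r\le\zeta^2+o(1)$. Each group's welfare is at most $a+r+o(1)$, which is less than $\delta$ for small $\tau$.

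Without randomization, at $\epsilon=\zeta^2$ the classifier $h$ is infeasible and $g$ is feasible, so $g$ is the unique optimum. ∎

### 7.3 Proof of Proposition 2

For the first family, let each group have $N\ge2$ types. Remove from $\{0,1\}^{\mathcal X}$ one classifier that is nonconstant on both groups, together with its complement. The remaining class is admissible and has group intercepts, and (1) gives $\kappa=1/(2N)$. Theorem 2 gives $\Pi=\Theta(\kappa)$.

**The second family.** Let $\gamma>0$ be small and $N=\lceil1/\gamma\rceil$. Let $\mathcal X_0=A\sqcup A'$ and $\mathcal X_1=B$, where each block has $N$ types. In this proof, $a,a',b$ denote the uniform averages of $f$ on the three blocks. Writing $\log^+=\max(\log,0)$, define

$$\psi(w)=\gamma\log^+\frac{1+2\gamma}{1+2\gamma-w},\qquad P=\big\{f\in[0,1]^{\mathcal X}:\ \psi(a-b)\le a'\le1-\psi(b-a)\big\}.$$

On $[-1,1]$, the function $\psi$ is convex, nondecreasing, $1$-Lipschitz and at most $1/4$, and it vanishes for $w\le0$. Let $\mathcal H$ consist of the deterministic classifiers that satisfy the two inequalities up to an additive $3/N$. This class is admissible and contains $(\mathbb 1_A,\mathbf 1)$.

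Every $f\in[0,1]^{\mathcal X}$ is a mixture of deterministic classifiers whose block sums are those of $f$ rounded up or down. Hence $P\subseteq K$. Conversely, if $f\in K$, convexity gives $(1-6/N)f+(3/N)\mathbf 1\in P$. This replacement does not increase $|G|$ and changes $L$ by at most $3\gamma$. So minimizing over $P$ in place of $K$ raises $p(\epsilon)$ by at most $3\gamma$.

**Its cost of coupling.** The target $(\mathbb 1_A,\mathbf 0)$ lies in $\mathcal H_0\times\mathcal H_1$. Its distance $d$ from $K$ satisfies $d+3\gamma\ge\psi(1-2d)$. If $d\le\sqrt\gamma$, the right side is at least $\gamma\log(1/(4\sqrt\gamma))$. Whether or not $d\le\sqrt\gamma$, we get

$$\kappa=\Omega(\gamma\log(1/\gamma)).\tag{9}$$

**A family of classifiers.** Fix any dataset. For $|\lambda|\le2$, let $j_\lambda(x)$ be the coefficients of $L+\lambda G$. Their absolute values sum to at most $3$ on each block. For a block $S$, put

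$$E_S(f)=\sum_{x\in S}\Big(j_\lambda(x)f(x)+\frac\gamma Nf(x)^2\Big),\qquad\beta(s)=-4\gamma\log(\gamma+s)-4\gamma\log(1+\gamma-s).$$

Define $f_\lambda\in P$ block by block. On $A$, minimize $E_A+\beta(a)$. On $B$, minimize $E_B+\beta(b)$. On $A'$, minimize $E_{A'}$ subject to

$$a'\in I=[\psi(a-b),\,1-\psi(b-a)],$$

using the averages $a$ and $b$ just found. By strict convexity, $f_\lambda$ is unique and continuous in $\lambda$. On each block, the optimality conditions give

$$f_\lambda(x)=\operatorname{clip}_{[0,1]}\Big(-\frac N{2\gamma}\big(j_\lambda(x)+\nu\big)\Big)\tag{10}$$

for a constant $\nu$. On $A$ this constant is $\beta'(a)/N$, and on $B$ it is $\beta'(b)/N$.

**Monotonicity.** We show that as $\lambda$ increases, $W_0(f_\lambda)$ does not fall and $W_1(f_\lambda)$ does not rise. For the contributions of $A$ and $B$, this follows by adding the optimality inequalities at two values of $\lambda$.

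The average $a$ cannot fall either. If it did, neither $j_\lambda$ nor $\nu$ would increase on $A$, and by (10) no coordinate could fall. Likewise $b$ cannot rise. Both endpoints of $I$ are therefore nondecreasing in $\lambda$.

On $A'$, first raise $\lambda$ with $I$ fixed. Adding optimality inequalities shows that the contribution to $W_0$ does not fall. Then raise the endpoints of $I$. The optimal average is the projection onto $I$ of the unconstrained optimal average, so it does not fall. For fixed $\lambda$, the vectors (10) are totally ordered coordinatewise, so no coordinate falls.

**Near-optimality.** We claim that

$$(L+\lambda G)(f_\lambda)\le(L+\lambda G)(f_*)+20\gamma\qquad\text{for all }f_*\in P.\tag{11}$$

Let $a,b$ be the averages of $f_\lambda$, and let $a_*,a_*',b_*$ be those of $f_*$. Put

$$r_1=\frac{\gamma+a_*}{\gamma+a},\qquad r_2=\frac{1+\gamma-a_*}{1+\gamma-a},\qquad\rho_A=\log\max(r_1,r_2)\ge0,$$

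and define $\rho_B$ in the same way. First-order optimality and convexity give

$$E_A(f_*)-E_A(f_\lambda)\ge-\beta'(a)(a_*-a)=4\gamma(r_1+r_2-2)\ge4\gamma\rho_A-8\gamma.\tag{12}$$

The analogous inequality holds on $B$.

We have $1+2\gamma-(a-b)=(1+\gamma-a)+(\gamma+b)$, and a ratio of sums of positive numbers is at most the largest ratio of corresponding terms. Hence

$$\psi(a-b)-\psi(a_*-b_*)\le\Delta:=\gamma(\rho_A+\rho_B).$$

The same bound holds for $\psi(b-a)-\psi(b_*-a_*)$. So $a_*'$ is within $\Delta$ of $I$. Since $I\supseteq[1/4,3/4]$, mixing $f_*$ on $A'$ with $\mathbf 0$ or $\mathbf 1$ at weight at most $4\Delta/3$ brings its average into $I$. This changes the linear part of $E_{A'}$ by at most $4\Delta$ and the quadratic part by at most $\gamma$. Thus

$$E_{A'}(f_\lambda)\le E_{A'}(f_*)+4\Delta+\gamma .$$

Combining this with (12) for $A$ and $B$ cancels $\Delta$ and leaves an error of $17\gamma$. Dropping the three quadratic terms costs at most $3\gamma$. This proves (11).

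**The path.** Apply (11) with $\lambda=2$ and $f_*=(\mathbf 1,\mathbf 0)\in P$. It gives $2G(f_2)\le-1+20\gamma<0$. Similarly, $G(f_{-2})>0$.

For each $\epsilon$, start at $\lambda=0$ and move $\lambda$ in the direction of the sign of the disparity until $f_\lambda$ first becomes $\epsilon$-fair. Let $f^\epsilon$ be that classifier. By continuity it exists and satisfies $\lambda G(f^\epsilon)=|\lambda|\epsilon$. By (11), its loss exceeds that of any $\epsilon$-fair member of $P$ by at most $20\gamma$. By monotonicity, the path does not level down.

Hence $\Pi\le23\gamma$, and Theorem 2 implies $\kappa\to0$ as $\gamma\to0$. By (9), $\gamma=O(\kappa/\log(2/\kappa))$. Together with the lower bound of Theorem 2, this gives $\Pi=\Theta(\kappa/\log(2/\kappa))$. ∎
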